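\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\mm}{\mathsf m}
\newcommand{\rr}{\mathsf r}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\step}[2]{\par\smallskip\noindent Step #1. {\it #2}\ }

\begin{document}

\begin{center}
{\Large\bf The Riesz basis property of an Euler-Bernoulli\\[0.4ex]
beam equation with rough coefficients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a clamped-hinged Euler-Bernoulli beam with density $\rho$ and stiffness $a$ under bending moment feedback. If $\rho$, $a$ and $1/a$ are integrable, the generalized eigenvectors form a Riesz basis with parentheses. If $\rho$ and $a$ are bounded above and away from zero and their second differences are $o(h\log(1/h))$ in $L^1$, no parentheses are needed. If these differences are $O(h)$, as they are for coefficients of bounded variation, the system is also exponentially stable. We give a counterexample at the boundary of each of the three conditions. In particular, there is a beam with log-Lipschitz coefficients that has no Riesz basis of generalized eigenvectors for any positive gain.
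\end{abstract}

{\leftskip10mm\rightskip10mm\small\noindent{\bf Key words.} Riesz basis, exponential stability, Euler-Bernoulli beam equation, rough coefficients.\par}

\section{Introduction}

The subject of this paper is the nonuniform beam
\begin{equation}\label{beam}
\left\{\begin{array}{l}
\rho(x)w_{tt}(x,t)+(a(x)w_{xx}(x,t))_{xx}=0,\quad 0<x<1,\ t\ge0,\\[1mm]
w(0,t)=w_x(0,t)=w(1,t)=0,\\[1mm]
(aw_{xx})(1,t)=-kw_{xt}(1,t).
\end{array}\right.
\end{equation}
Here $w$ is the deflection, $\rho>0$ the mass density and $a>0$ the bending stiffness. The last line feeds the angular velocity at $x=1$ back as a bending moment, with gain $k>0$.

\smallskip
{\it Problem.} How irregular may $\rho$ and $a$ be if the modes of \eqref{beam} are still to form a Riesz basis, or if the energy is still to decay exponentially?
\smallskip

For $\rho=a=1$, these two properties are the main theorem of Zhou \cite{Zhou}; the cantilever was treated by Guo and Yu \cite{GuoYu}. Riesz bases for nonuniform beams were obtained by Guo \cite{Guo} and by Wang, Xu and Yung \cite{WXY}, from asymptotic expansions that require smooth coefficients. Exponential stability under suitable boundary feedback is known for piecewise constant \cite{CDKP} and piecewise Lipschitz \cite{Augner} coefficients, under a monotonicity condition at each jump. The decay estimate of \cite{Hasanov} needs interior damping. For the wave equation, the regularity needed for observability was studied by Castro and Zuazua \cite{CZ} and by Fanelli and Zuazua \cite{FZ}, the latter in terms of integral Zygmund conditions.

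We use a condition of the same kind. With $\Delta_h^2f(x)=f(x+h)-2f(x)+f(x-h)$ and constants $\Lambda\ge1$ and $L,\kappa\ge0$, it reads
\begin{equation}\label{Zyg}
\Lambda^{-1}\le\rho,a\le\Lambda,\qquad
\int_h^{1-h}\big(|\Delta_h^2\rho|+|\Delta_h^2a|\big)dx\le h\Big(L+\kappa\log\frac1h\Big),\quad 0<h<\frac12 .
\end{equation}
Coefficients of bounded variation that are bounded away from zero satisfy \eqref{Zyg} with $\kappa=0$, whatever their jumps. We prove that, for every $k>0$,
\begin{itemize}
\item if $\rho,a,1/a\in L^1(0,1)$, the modes form a Riesz basis with parentheses (Theorem \ref{T1});
\item if \eqref{Zyg} holds with $\kappa$ below a constant depending only on $\Lambda$, they form a Riesz basis, and if $\kappa=0$ the energy decays exponentially (Theorem \ref{T2}).
\end{itemize}
Theorem \ref{T3} shows the limits of these statements. The first fails, for some gain, when $\rho=a=1/(1-x)$. The smallness of $\kappa$ cannot be dropped. For exponential decay, the bound $O(h)$ cannot be replaced by any modulus $\eta(h)$ with $\eta(h)/h\to\infty$. We do not determine the best bound on $\kappa$.

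The proofs use several known ideas: comparison of Riesz projections \cite{Markus}, perturbation theory based on eigenvalue gaps and local subordination \cite{MS}, the sign lemma of Leighton and Nehari \cite{LN}, frequency-dependent smoothing and resonant coefficients \cite{CDS,CZ}, and a correction term adapted to second differences \cite{Tarama,FZ}. Unlike a string, a beam has exponentially growing spatial solutions. We control them by combining the sign lemma with the smoothing. The log-Lipschitz counterexample comes from making pairs of eigenvalues almost collide.

To cover the counterexamples as well, we set up the problem assuming only that $\rho,a>0$ a.e. and
\begin{equation}\label{standing}
1/a\in L^1(0,1),\qquad (1-x)^2\rho\in L^1(0,1),\qquad a\in L^1_{\rm loc}(0,1).
\end{equation}
The state space is $\HH=V\times L^2_\rho(0,1)$, where
\[
V=\{\phi\in W^{2,1}(0,1):\ \sqrt a\,\phi''\in L^2,\ \phi(0)=\phi'(0)=\phi(1)=0\},\qquad
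\|(\phi,\psi)\|^2=\int_0^1\big(a|\phi''|^2+\rho|\psi|^2\big).
\]
Let $D(T)$ consist of those $F=(\phi,\psi)\in V\times V$ for which there are $g\in L^2_\rho$ and $\mm F\in\mathbb C$ with
\begin{equation}\label{weak}
\int_0^1a\phi''\overline{v''}=\int_0^1\rho g\bar v+\mm F\,\overline{v'(1)}\qquad\text{for all }v\in V.
\end{equation}
Put $TF=(\psi,-g)$ and $\rr F=\psi'(1)$. When $\rho,a\in L^1$, integration by parts shows that \eqref{weak} means $a\phi''\in W^{2,1}$, $(a\phi'')''=\rho g$ and $\mm F=(a\phi'')(1)$. System \eqref{beam} is $\frac d{dt}(w,w_t)=A(w,w_t)$, where
\begin{equation}\label{Adef}
A=T|_{D(A)},\qquad D(A)=\{F\in D(T):\ \mm F+k\,\rr F=0\}.
\end{equation}
We say that the generalized eigenvectors of $A$ form a \emph{Riesz basis with parentheses} if $\sigma(A)$ can be partitioned into finite sets whose spectral subspaces are the images, under one isomorphism of $\HH$, of the summands of an orthogonal decomposition of $\HH$.

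\section{Statement and proof of the main results}

Our first result requires no regularity of the coefficients.

\begin{theorem}\label{T1}
Let $\rho,a,1/a\in L^1(0,1)$ and $k>0$. Then the generalized eigenvectors of $A$ form a Riesz basis with parentheses for $\HH$. The spectrum of $A$ lies in $\re s<0$, and $A$ generates a strongly stable contraction semigroup.
\end{theorem}

\noindent{\bf Proof.}
\step1{A formula for the resolvent.}
This step uses only \eqref{standing}. The space $V$ embeds continuously in $C^1[0,1]$, so $|\phi(x)|\le C(1-x)\|\phi\|_V$. By the Arzel\`a--Ascoli and dominated convergence theorems, $V$ embeds compactly in $L^2_\rho$. The subspace $V_0=\{\phi\in V:\phi'(1)=0\}$ has codimension one in $V$ and is dense in $L^2_\rho$. By \eqref{weak}, $T$ is closed, $\mm$ and $\rr$ are continuous in the graph norm, and
\begin{equation}\label{Green}
\langle TF,G\rangle+\langle F,TG\rangle=\mm F\,\overline{\rr G}+\rr F\,\overline{\mm G},\qquad F,G\in D(T).
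\end{equation}

We compare $A$ with $A_c=T|_{\ker\rr}$, which describes the beam clamped at both ends. Let $\phi_n$, $n\ge1$, be a real orthonormal basis of $L^2_\rho$ consisting of eigenfunctions of the form $\int a|\phi''|^2$ on $V_0$, with eigenvalues $\omega_n^2$, where $0<\omega_1\le\omega_2\le\cdots$. Let $\phi_0$ be a real unit vector of $V\ominus V_0$. Set
\[
e_0=(\phi_0,0),\qquad e_{\pm n}=2^{-1/2}(\phi_n/\omega_n,\pm i\phi_n),\qquad \omega_0=0,\qquad\omega_{-n}=-\omega_n .
\]
Then $\{e_n\}_{n\in\mathbb Z}$ is an orthonormal basis of $\HH$ and $A_ce_n=i\omega_ne_n$. Being closed and skew-symmetric, $A_c$ is therefore skew-adjoint, with compact resolvent. The numbers $b_n=\mm e_n$ are real, $b_0=1/\phi_0'(1)\ne0$, and
\[
b_{\pm n}=\frac{(a\phi_n'')(1)}{\sqrt2\,\omega_n},\qquad n\ge1.
\]
Taking $G=e_n$ in \eqref{Green} gives
\begin{equation}\label{coef}
\langle TF,e_n\rangle=i\omega_n\langle F,e_n\rangle+b_n\rr F .
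\end{equation}

Fix $F^*\in D(T)$ with $\rr F^*=1$. For $s\notin\sigma(A_c)$, the vector $\gamma(s)=F^*-(s-A_c)^{-1}(s-T)F^*$ is the unique solution of $T\gamma=s\gamma$, $\rr\gamma=1$. Put $Z(s)=\mm\gamma(s)$. Then
\begin{equation}\label{Z}
\gamma(s)=\sum_{n\in\mathbb Z}\frac{b_ne_n}{s-i\omega_n},\qquad
\re Z(s)=\re s\,\|\gamma(s)\|^2,\qquad
Z(s)=\sum_{n\in\mathbb Z}\frac{b_n^2\,s}{s^2+\omega_n^2}.
\end{equation}
The first two formulas follow from \eqref{coef} and \eqref{Green}. They give the third for $s>0$, where $Z$ is real, and then everywhere by analyticity. For $s>0$ we have $\gamma(s)=(\psi/s,\psi)$, and \eqref{weak} becomes $s^{-1}\int a\psi''\overline{v''}+s\int\rho\psi\bar v=Z(s)\overline{v'(1)}$. Hence
\begin{equation}\label{var}
Z(s)=\min\Big\{\int_0^1\big(s^{-1}a|\psi''|^2+s\rho|\psi|^2\big):\ \psi\in V,\ \psi'(1)=1\Big\},\qquad s>0.
\end{equation}
By \eqref{Green}, $\mm(s-A_c)^{-1}f=-\langle f,\gamma(-\bar s)\rangle$. Thus, if $s\notin\sigma(A_c)$ and $k+Z(s)\ne0$,
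\begin{equation}\label{res}
(s-A)^{-1}f=(s-A_c)^{-1}f+\frac{\langle f,\gamma(-\bar s)\rangle}{k+Z(s)}\,\gamma(s).
\end{equation}
If $k+Z(s)=0$, then $\gamma(s)$ is an eigenvector of $A$. Since $\re\langle AF,F\rangle=-k|\rr F|^2$, the operator $A$ is maximal dissipative. It generates a contraction semigroup and has compact resolvent.

\step2{A sign property.}
Let $\tau>0$ and let $\phi\in V\setminus\{0\}$ be a real solution of $(a\phi'')''=\tau^4\rho\phi$. Then
\begin{equation}\label{sys}
Y=\begin{pmatrix}y_0\\y_1\\y_2\\y_3\end{pmatrix}
=\begin{pmatrix}\phi\\ \phi'/\tau\\ a\phi''/\tau^2\\ (a\phi'')'/\tau^3\end{pmatrix}
\quad\text{satisfies}\quad Y'=\tau MY,\quad
M=\begin{pmatrix}0&1&0&0\\0&0&1/a&0\\0&0&0&1\\ \rho&0&0&0\end{pmatrix}.
\end{equation}
By the Peano--Baker series, the propagator from $x$ to any $x'>x$ has strictly positive entries. With $J=\diag(1,-1,1,-1)$ we have $JMJ=-M$, so the same holds for the propagator of $JY$ from $x$ to any $x'<x$. Since $y_0(0)=y_0(1)=0$, it follows that
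\begin{equation}\label{cone}
\text{for each }x,\text{ none of the vectors }\pm Y(x),\ \pm JY(x)\text{ has four positive components.}
\end{equation}
Moreover $(y_1(1),y_2(1))\ne(0,0)$. Otherwise one of $\pm JY(1)$ would be nonnegative and nonzero, which would give $y_0(0)\neq0$.

Therefore the $\omega_n$ are distinct and all $b_n\ne0$. An eigenvector $F$ of $A$ with eigenvalue on the imaginary axis would satisfy $\rr F=\mm F=0$. It would be a multiple of some $e_n$ with $b_n=0$, which is impossible. So $\sigma(A)\subset\{\re s<0\}$.

\step3{There are $R_j\to\infty$ such that $\varepsilon_j:=\sup\{|Z(s)|:\im s=\pm R_j\}\to0$.}
Fix a smooth $\chi$ that vanishes on $(-\infty,-1]$, with $\chi(0)=0$ and $\chi'(0)=1$. Testing \eqref{var} with $s^{-1/2}\chi(s^{1/2}(x-1))$ gives
\[
Z(s)\le C\int_{1-s^{-1/2}}^1(a+\rho)\,dx,\qquad s\ge1.
\]
Thus $\varepsilon(R):=\sup_{s\ge R}Z(s)\to0$ as $R\to\infty$. By \eqref{Z},
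\begin{equation}\label{sector}
|Z(s)|\le2Z(|s|)\qquad\text{for }|\arg s|\le\pi/6 .
\end{equation}
In the right half-plane $\re Z>0$, so $|Z|^{1/2}\le\sqrt2\re Z^{1/2}$. Put $H(s)=Z(Rs)^{1/4}/(1+s)$. A positive harmonic function majorizes the Poisson integral of its boundary values. Hence, for every $x>0$,
\[
\int_{\mathbb R}|H(x+iy)|^2dy\le\sqrt2\int_{\mathbb R}\frac{\re Z^{1/2}(R(x+iy))}{1+y^2}\,dy
\le\sqrt2\,\pi Z(R(x+1))^{1/2}\le\sqrt2\,\pi\varepsilon(R)^{1/2}.
\]
The Hardy--Littlewood maximal theorem for the Hardy space $H^2$ \cite[Ch.~II]{Garnett} states that
\[
\int_{\mathbb R}\sup_{x>0}|H(x+iy)|^2dy\le C\sup_{x>0}\int_{\mathbb R}|H(x+iy)|^2dy .
\]
So there is $y\in[1,2]$ with $|Z(R(x+iy))|\le C\varepsilon(R)$ for $0<x\le4$. Estimate \eqref{sector} covers $x\ge4$. The point $iRy$ is then not a pole of $Z$, so it is not in $\sigma(A_c)$. The claim follows from $|Z(-s)|=|Z(\bar s)|=|Z(s)|$.

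\step4{Comparison of the Riesz projections.}
Let $y=\pm R_j$ and $d_n=|y-\omega_n|$. By \eqref{Z},
\[
\sum_{d_n\le x}b_n^2\le2x\re Z(x+iy)\le2\varepsilon_jx\qquad(x>0).
\]
Consequently $\sum b_n^2\varphi(d_n)\le2\varepsilon_j\int_0^\infty\varphi$ for every decreasing $\varphi\ge0$. For $f=\sum f_ne_n$ and real $x\ne0$, the Cauchy--Schwarz inequality gives
\[
|\langle f,\gamma(x+iy)\rangle|^2\le2\sum_n\frac{b_n^2d_n^{-1/2}}{|x|+d_n}\sum_n\frac{d_n^{1/2}|f_n|^2}{|x|+d_n}
\le\frac{4\pi\varepsilon_j}{|x|^{1/2}}\sum_n\frac{d_n^{1/2}|f_n|^2}{|x|+d_n}.
\]
Integrating, we obtain
\begin{equation}\label{Schur}
\int_{\mathbb R}|\langle f,\gamma(x+iy)\rangle|^2dx\le8\pi^2\varepsilon_j\|f\|^2 .
\end{equation}

Take $j$ so large that $\varepsilon_j\le k/2$. In the strip $|\im s|\le R_j$, both $Z(s)$ and $\|\gamma(s)\|$ tend to zero as $|\re s|\to\infty$, by \eqref{sector} and \eqref{Z}. So the strip contains finitely many eigenvalues of $A$, none of them on its boundary. Let $P_j$ and $P_j^c$ be the Riesz projections of $A$ and $A_c$ for this strip. Integrate \eqref{res} over a rectangle whose vertical sides recede to infinity. By \eqref{Schur},
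\begin{equation}\label{proj}
\|P_j-P_j^c\|\le16\pi\varepsilon_j/k\to0 .
\end{equation}
Pass to a subsequence with $R_j$ increasing and $\sum_{j\geq1}\|P_j-P_j^c\|<1/2$. Put $Q_j=P_j-P_{j-1}$ and $Q_j^c=P^c_j-P^c_{j-1}$, where $P_0=P_0^c=0$. Then $\sum\|Q_j-Q_j^c\|<1$, so $Q_j$ and $Q_j^c$ have equal ranks and
\[
U=\sum_jQ_jQ_j^c=I+\sum_j(Q_j-Q_j^c)Q_j^c
\]
is an isomorphism. It maps $\ran Q_j^c$ onto $\ran Q_j$, which is the asserted basis property. Finally, the contractions $e^{At}$ tend to zero on the dense span of the generalized eigenvectors, and hence strongly. \hfill$\Box$

\medskip
The second result removes the parentheses. We keep the notation $\omega_n$, $b_n$, $e_n$.

\begin{theorem}\label{T2}
For every $\Lambda\ge1$ there is $C_0=C_0(\Lambda)>0$ with the following property. Assume \eqref{Zyg} with $\alpha:=C_0\kappa<1/4$, and let $k>0$. Then $\HH$ has a Riesz basis of generalized eigenvectors of $A$ that is quadratically close to the orthonormal basis $\{e_n\}$. Apart from finitely many, the eigenvalues are algebraically simple and satisfy
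\begin{equation}\label{asym}
\lambda_n=i\omega_n-\frac{b_n^2}{k}\big(1+o(1)\big),\qquad C^{-1}|n|^{-\alpha}\le b_n^2\le C|n|^{\alpha}\qquad(|n|\to\infty).
\end{equation}
If $\kappa=0$, then $e^{At}$ is exponentially stable. If $\kappa>0$, then $\|e^{At}A^{-1}\|=O(t^{-2/\alpha})$ as $t\to\infty$.
\end{theorem}

\noindent{\bf Proof.}
In Steps 1 and 2, $\phi\in V\setminus\{0\}$ is a real solution of $(a\phi'')''=\tau^4\rho\phi$, the vector $Y$ is given by \eqref{sys}, and $\tau$ is large.

\step1{There are $C_0=C_0(\Lambda)$ and $C_1=C_1(\Lambda,L)$ such that}
\begin{equation}\label{amp}
|Y(x)|^2\le C_1\tau^{C_0\kappa}|Y(x')|^2,\qquad x,x'\in[0,1].
\end{equation}
In this step the constants $C$ depend only on $\Lambda$. Let $h=K/\tau$, where $K=K(\Lambda)\ge1$ is chosen below. For $f\in\{\rho,a\}$ define $f_h=f*\jmath_h$ on $I_h=[h,1-h]$, where $\jmath_h$ is a standard even nonnegative mollifier supported in $[-h,h]$. Then $\Lambda^{-1}\le f_h\le\Lambda$ and $|f_h'|\le C/h$, with $C$ independent of $K$. Moreover
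\[
f_h-f=\frac12\int\jmath_h(t)\Delta_t^2f\,dt,\qquad f_h''=\frac12\int\jmath_h''(t)\Delta_t^2f\,dt,\qquad
\int_{I_h}|f_h'|^2\le\frac Ch+\Lambda\int_{I_h}|f_h''|,
\]
the last by integration by parts. Once $K$ is fixed, \eqref{Zyg} therefore yields
\begin{equation}\label{moll}
\int_{I_h}\Big(\tau|f-f_h|+\frac{|f_h''|+|f_h'|^2}{\tau}\Big)dx\le C(1+L+\kappa\log\tau).
\end{equation}

Let $M_h$ be the matrix $M$ formed with $\rho_h,a_h$, and let $q=(\rho_h/a_h)^{1/4}$. Let $G$ be the positive multiple of $\diag(1,q,a_hq^2,a_hq^3)$ with determinant one. With the unitary matrix $\Phi=\frac12(i^{jl})_{j,l=0}^3$ and $S=G\Phi$, we have
\[
S^{-1}M_hS=qD,\qquad D=\diag(1,i,-1,-i).
\]
The matrices $S^{\pm1}$ are bounded in terms of $\Lambda$. Each diagonal entry of $B=S^{-1}S'=\Phi^*G^{-1}G'\Phi$ equals $\frac14\operatorname{tr}(G^{-1}G')=0$. Define
\[
X_{jj}=0,\qquad X_{jl}=\frac{B_{jl}}{\tau q(i^j-i^l)}\quad(j\ne l).
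\]
Then $\tau q(DX-XD)=B$, and $|X|\le C/K$ with $C$ independent of $K$. We require $|X|\le1/2$. The substitution $Y=S(I+X)W$ turns \eqref{sys} into
\[
W'=(\tau qD+\mathcal R)W,\qquad
\mathcal R=(I+X)^{-1}\big[\tau S^{-1}(M-M_h)S(I+X)-BX-X'\big].
\]
By \eqref{moll}, $\int_{I_h}|\mathcal R|\le C(1+L+\kappa\log\tau)$.

It remains to control the effect of the real eigenvalues $\pm\tau q$. Columns $0$ and $2$ of $S$ are $\frac12G(1,1,1,1)^\top$ and $\frac12G(1,-1,1,-1)^\top$. Suppose that $|W_0|^2\ge(1-\delta)|W|^2$ at some point. There
\[
Y/W_0=\tfrac12G(1,1,1,1)^\top+O(\delta^{1/2}+K^{-1}).
\]
Choose $\delta$ small and $K$ large, depending only on $\Lambda$. Then all the numbers $y_j\re(1/W_0)$ are positive, contrary to \eqref{cone}. The same argument with $JY$ applies to $W_2$. Hence $p_j=|W_j|^2/|W|^2$ satisfies $p_0,p_2\le1-\delta$ on $I_h$.

Put $g=p_0-p_2$. The equation for $W$ gives
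\[
\big|(\log|W|)'-\tau qg\big|\le|\mathcal R|,\qquad
g'\ge2\tau q(p_0+p_2-g^2)-4|\mathcal R| .
\]
Since $p_0+p_2-g^2\ge|g|-g^2\ge\delta|g|$, integration of the second inequality gives
\[
2\delta\int_{I_h}\tau q|g|\le2+4\int_{I_h}|\mathcal R| .
\]
By the first inequality, the variation of $\log|W|$ on $I_h$ is at most $C(1+L+\kappa\log\tau)$. On the two remaining intervals of length $K/\tau$, Gronwall's inequality shows that $|Y|$ changes by a factor at most $e^{K\Lambda}$. This proves \eqref{amp}.

\step2{With $\alpha=C_0\kappa$ and $C=C(\Lambda,L)$,}
\begin{equation}\label{trace}
C^{-1}\tau^{-\alpha}\int_0^1\rho\phi^2\le y_1(1)^2+y_2(1)^2\le C\tau^{\alpha}\int_0^1\rho\phi^2 .
\end{equation}
By \eqref{amp}, it suffices to show that $\int_0^1|Y|^2\le C\int_0^1y_0^2$ and that $|y_3(1)|\le C|(y_1(1),y_2(1))|$.

The first inequality holds on every interval of length $1/\tau$, with $C=C(\Lambda)$. If it did not, rescaling would give solutions of systems $Y'=MY$ on $[0,1]$ with $\max|Y|=1$ and $\int y_0^2\to0$. Along a subsequence, $Y$ converges uniformly, and $\rho$ and $1/a$ converge weak-$*$ to functions with values in $[\Lambda^{-1},\Lambda]$. The limit is a nonzero solution of a system of the same form with $y_0\equiv0$. The equations then give $y_1=y_2=y_3=0$, a contradiction.

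For the second inequality, let $\widetilde Y$ solve $\widetilde Y'=\tau M\widetilde Y$ with $\widetilde Y(1)=(0,0,0,-1)^\top$. By the Peano--Baker series, every component of $J\widetilde Y(1-1/\tau)$ is at least $1/(6\Lambda)$. At $x=1-1/\tau$ we also have
\[
|Y(x)+y_3(1)\widetilde Y(x)|\le e^\Lambda|(y_1(1),y_2(1))| .
\]
So \eqref{cone} forces $|y_3(1)|\le6\Lambda e^\Lambda|(y_1(1),y_2(1))|$.

\step3{Bounds for $b_n$ and for the gaps.}
From now on, constants may depend on $\rho$, $a$ and $k$. Comparison with the uniform beam by the min-max principle gives $\omega_n\asymp n^2$ for $n\geq1$. Applying \eqref{trace} to $\phi_n$ gives the bounds on $b_n^2$ in \eqref{asym}.

For $\omega=\tau^2\in(\omega_n,\omega_{n+1})$, write $Z(i\omega)=iz(\omega)$ and $\gamma(i\omega)=(\psi/(i\omega),\psi)$. Then $\psi\in V$ is a real solution of $(a\psi'')''=\tau^4\rho\psi$, with $\psi'(1)=1$ and $(a\psi'')(1)=-\omega z$. By \eqref{Z}, \eqref{weak} and \eqref{trace},
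\[
z'(\omega)=\|\gamma(i\omega)\|^2=2\int_0^1\rho\psi^2-\frac z\omega\le Cn^{\alpha}\big(\omega_n^{-1}+z^2\big)
\]
for large $n$. As $z$ increases from $-\infty$ to $+\infty$ on this interval,
\[
\pi\omega_n^{1/2}=\int_{\omega_n}^{\omega_{n+1}}\frac{z'\,d\omega}{\omega_n^{-1}+z^2}\le Cn^\alpha(\omega_{n+1}-\omega_n).
\]
The remaining finitely many gaps are positive. Summing the gaps, we get for some $c>0$
\begin{equation}\label{gap}
|\omega_m-\omega_n|\ge c\,|m-n|\max(|m|,|n|)^{1-\alpha},\qquad m,n\in\mathbb Z .
\end{equation}

\step4{Eigenvalues and eigenvectors.}
Let $|n|$ be large and $|s-i\omega_n|\le2b_n^2/k$. This radius is $O(|n|^\alpha)$, so \eqref{gap} gives $|s-i\omega_m|\ge|\omega_n-\omega_m|/2$ for $m\ne n$. Thus $Z_n(s)=Z(s)-b_n^2/(s-i\omega_n)$ satisfies
\[
|Z_n(s)|=\Big|\sum_{m\ne n}\frac{b_m^2}{s-i\omega_m}\Big|\le C\sum_{m\ne n}\frac{\max(|m|,|n|)^{2\alpha-1}}{|m-n|}\le C|n|^{2\alpha-1}\log|n|\to0 .
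\]
By Rouch\'e's theorem, $(s-i\omega_n)(k+Z_n(s))+b_n^2$ has exactly one zero $\lambda_n$ in this disc. It satisfies $k+Z(\lambda_n)=0$ and \eqref{asym}. The eigenvector $F_n=b_n^{-1}(\lambda_n-i\omega_n)\gamma(\lambda_n)$ obeys
\[
\|F_n-e_n\|^2\le Cb_n^2\sum_{m\ne n}\frac{b_m^2}{|\omega_m-\omega_n|^2}\le C|n|^{4\alpha-2}.
\]
This is summable because $\alpha<1/4$.

\step5{The basis and the decay.}
Take $P_j$ from \eqref{proj}. Define $Ue_n=P_je_n$ for $|\omega_n|<R_j$, and $Ue_n=F_n$ otherwise. For large $j$,
\[
\|U-I\|\le\|P_j-P_j^c\|+\Big(\sum_{|\omega_n|>R_j}\|F_n-e_n\|^2\Big)^{1/2}<1 .
\]
So $\{Ue_n\}$ is a Riesz basis. Since $P_j$ and $P^c_j$ have equal ranks, its members with $|\omega_n|<R_j$ form a basis of $\ran P_j$. Replacing them by a Jordan basis of $A|_{\ran P_j}$ gives the required basis.

The Riesz projection of an eigenvalue fixes the basis vectors belonging to that eigenvalue and annihilates the others. Hence all but finitely many eigenvalues are among the $\lambda_n$ and are simple. All eigenvalues lie in $\re s<0$ by Theorem \ref{T1}, and $\re\lambda_n\le-c|n|^{-\alpha}$ for large $|n|$. Expansion in the basis now gives exponential stability if $\alpha=0$. If $\alpha>0$, it gives
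\[
\|e^{At}A^{-1}\|\le C\sup_{n\ge1}n^{-2}e^{-ctn^{-\alpha}}=O(t^{-2/\alpha}).\tag*{$\Box$}
\]

\begin{remark}
The constant $L$ is unrestricted. So Theorem \ref{T2} gives a Riesz basis whenever $\rho$ and $a$ are bounded above and away from zero and the integral in \eqref{Zyg} is $o(h\log(1/h))$.

For $\rho=a=1$ we recover the theorem of \cite{Zhou}, with two adjustments. The condition $\phi(1)=0$ has to be part of the state space for $A$ to be densely defined. Also, \cite{Zhou} compares $A$ with the beam with $k=0$. Its wave numbers solve $\tan\tau=\tanh\tau$, so they are close to $(n+\frac14)\pi$ and not to $(n+\frac12)\pi$. This is why we compare with $A_c$, which corresponds to $k=\infty$.
\end{remark}

The last result shows what happens just beyond our hypotheses.

\begin{theorem}\label{T3}
{\rm(i)} Let $\rho=a=1/(1-x)$. There is $k>0$ for which the generalized eigenvectors of $A$ do not form a Riesz basis with parentheses.

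{\rm(ii)} There is a density with $1/2\le\rho\le2$ and
\[
|\rho(x)-\rho(x')|\le500\,|x-x'|\log\frac e{|x-x'|}
\]
such that, for $a=1/\rho$ and every $k>0$, no sequence of generalized eigenvectors of $A$ is a Riesz basis for $\HH$.

{\rm(iii)} Let $\eta$ be continuous and nondecreasing on $[0,1]$, with $\eta(0)=0$ and $\eta(h)/h\to\infty$ as $h\to0$. There is a density with $1/2\le\rho\le2$ and $|\rho(x)-\rho(x')|\le\eta(|x-x'|)$ such that, for $a=1/\rho$, we have $\|e^{At}\|=1$ for all $k>0$ and $t\ge0$.
\end{theorem}

\noindent{\bf Proof.}
\step1{Proof of {\rm(i)}.}
Assumption \eqref{standing} holds, so Step 1 of the proof of Theorem \ref{T1} applies. Substituting $\psi(x)=-s^{-1/2}\chi(s^{1/2}(1-x))$ in \eqref{var} gives
\[
Z(s)=\min\Big\{\int_0^{\sqrt s}\big(|\chi''|^2+|\chi|^2\big)\frac{d\xi}\xi:\ \chi(0)=0,\ \chi'(0)=1,\ \chi(\sqrt s)=\chi'(\sqrt s)=0\Big\}.
\]
Extension by zero shows that $Z$ is nonincreasing. For $s\ge1$ it has a positive lower bound, because $|\chi'(0)|^2\le C\int_0^1(|\chi''|^2+|\chi|^2)$. We take $k=\lim_{s\to+\infty}Z(s)$.

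Then $\theta(s)=(k-Z(s))/(k+Z(s))\to0$. The vector $\gamma(-s)-\theta(s)\gamma(s)$ lies in $D(A)$, and $A+s$ maps it to $-2s\theta(s)\gamma(s)$. Let $F_s$ be its normalization. Since $\|\gamma(-s)\|=\|\gamma(s)\|$, we have $\|(A+s)F_s\|=o(s)$. On the other hand, every $F\in D(A)$ satisfies $F-(\rr F)\gamma(-s)=(A_c+s)^{-1}(A+s)F$, so that
\[
\operatorname{dist}(F,\mathbb C\gamma(-s))\le\|(A+s)F\|/s .
\]

Suppose that finite-rank Riesz projections $P_j$ of $A$ converge strongly to $I$, as they would for a basis with parentheses. They are uniformly bounded and commute with $A$. The last inequality, applied to $F_s$ and to $P_jF_s$, gives
\[
P_jF_s=p_j(s)F_s+o(1),\qquad p_j(s)=\langle P_jF_s,F_s\rangle,
\]
as $s\to\infty$, uniformly in $j$. Since $P_j^2=P_j$, there is $s_0$ such that $|p_j(s)^2-p_j(s)|<1/4$ for all $j$ and all $s\ge s_0$. In particular $|p_j(s)|\ne1/2$ there. For fixed $j$ and $s\to\infty$,
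\[
\|P_jF_s\|\le\frac{\|(A+s)P_jF_s\|}{s-\|AP_j\|}\to0 .
\]
By continuity in $s$, $|p_j(s_0)|<1/2$ for all $j$. This contradicts $P_jF_{s_0}\to F_{s_0}$.

\step2{A family of perturbations for {\rm(ii)} and {\rm(iii)}.}
In case (ii) put $\eta(h)=500h\log(e/h)$. Let $\mathcal S$ be the set of smooth $\rho$ that equal $1$ outside $[1/4,3/4]$ and satisfy
\[
\rho(1-x)=\rho(x),\qquad 1/2<\rho<2,\qquad |\rho(x)-\rho(x')|<\eta(|x-x'|)\quad(x\ne x').
\]
Let $\mathcal X$ be the closure of $\mathcal S$ in $C[0,1]$. We shall apply Baire's theorem in $\mathcal X$. The choice $a=1/\rho$ gives the familiar factorization of the beam equation:
\begin{equation}\label{factor}
u''=-\omega\rho u,\quad v''=\omega\rho v,\quad\phi=u+v\quad\Longrightarrow\quad a\phi''=\omega(v-u),\quad(a\phi'')''=\omega^2\rho\phi .
\end{equation}

Fix $\rho_0\in\mathcal S$ and let $\xi=\int_{1/2}^x\rho_0^{1/2}$, which ranges over an interval $[-\ell,\ell]$. A dot denotes $d/d\xi$. Note that $|\xi|\le1/8$ implies $1/4<x<3/4$. For large $\tau$ we choose $\nu\in C_c^\infty(-1/8,1/8)$ and a phase $\vartheta$ as follows, and write $\sigma(\xi)=\int_0^\xi\nu$.
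\begin{itemize}
\item For (ii), fix $\beta>0$ and an even $\chi\in C_c^\infty(-1/8,1/8)$ with $0\le\chi\le5$ and $\int\chi=1$. Put $\Gamma=\log(2\tau/\beta)$, $\nu=\Gamma\chi$ and $\vartheta=\tau\xi+\pi/4$.
\item For (iii), fix $\Gamma>0$ and an odd $\nu$, independent of $\tau$, that vanishes on $[-1/16,1/16]$ and has $\sigma(\ell)=-\Gamma$. Put $\vartheta=\tau\xi$.
\end{itemize}
In both cases define
\begin{equation}\label{pert}
\rho=\rho_0\Big(1+\frac{4\nu\sin2\vartheta}\tau-\frac{Q}{\tau^2}\Big),\qquad Q=\rho_0^{-3/4}(\rho_0^{-1/4})''.
\end{equation}
This function is symmetric, equals $1$ outside $[1/4,3/4]$, and tends uniformly to $\rho_0$ as $\tau\to\infty$.

For large $\tau$, the difference $p=\rho-\rho_0$ satisfies $|p|\le9\|\nu\|_\infty/\tau$ and $|p'|\le23\|\nu\|_\infty$. With $h=|x-x'|$, it follows that
\[
|p(x)-p(x')|\le23\|\nu\|_\infty\min(h,1/\tau)\le\eta(h)/2 .
\]
The last inequality uses $\|\nu\|_\infty\le10\log\tau$ in case (ii), and $\eta(h)/h\to\infty$ in case (iii). For $h$ below some $h_0>0$ we have $|\rho_0(x)-\rho_0(x')|<\eta(h)/2$. For $h\ge h_0$, the strict inequality satisfied by $\rho_0$ has a positive margin by compactness. Therefore $\rho\in\mathcal S$ for large $\tau$.

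\step3{The equation $u''=-\tau^2\rho u$ has a real solution $u=\rho_0^{-1/4}y(\xi)$, continuous in $\tau$, with}
\begin{equation}\label{WKB}
y=e^\sigma(\cos\vartheta+o(1)),\qquad\dot y=-\tau e^\sigma(\sin\vartheta+o(1))
\end{equation}
{\it uniformly in $\xi$ as $\tau\to\infty$.}
By \eqref{pert}, the equation for $y$ is $\ddot y+(\tau^2+4\tau\nu\sin2\vartheta)y=0$. Write $y=c_1\cos\vartheta+c_2\sin\vartheta$ and $\dot y=\tau(-c_1\sin\vartheta+c_2\cos\vartheta)$. Then
\[
\dot c=\nu N(\vartheta)c,\qquad
N=4\sin2\vartheta\begin{pmatrix}\sin\vartheta\cos\vartheta&\sin^2\vartheta\\-\cos^2\vartheta&-\sin\vartheta\cos\vartheta\end{pmatrix}.
\]
The mean of $N$ is $\diag(1,-1)$. Let $N_1$ be a periodic primitive of $N-\diag(1,-1)$, and put $c=e^\sigma(I+\tau^{-1}\nu N_1(\vartheta))d$. We get
\[
\dot d=\big(\diag(0,-2\nu)+O(\tau^{-1}\log^2\tau)\big)d .
\]
In case (ii), prescribe $d(-\ell)=(1,0)^\top$. Since $\nu\ge0$, the forward propagator of the diagonal part is a contraction. In case (iii), prescribe $d(0)=(1,0)^\top$. That propagator is then bounded independently of $\tau$, and $y$ is even. In both cases Gronwall's inequality gives $d=(1,0)^\top+o(1)$, which proves \eqref{WKB}.

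\step4{Proof of {\rm(iii)}.}
Let $v''=\tau^2\rho v$ with $v(0)=v(1)=1$. This function is symmetric, and by the maximum principle
\[
0<v(x)\le\frac{\cosh(\tau(x-1/2)/\sqrt2)}{\cosh(\tau/(2\sqrt2))}.
\]
Hence $\|v\|_{L^2}\to0$ and $v'(1)=\tau^2\int_{1/2}^1\rho v=O(\tau)$. The symmetric function $\phi=u-u(1)v$ vanishes at both ends, and
\[
\phi'(1)=-\tau e^{-\Gamma}\big(\sin\tau\ell+\tau^{-1}v'(1)\cos\tau\ell+o(1)\big).
\]
This expression changes sign between consecutive large zeros of $\cos\tau\ell$. By \eqref{factor}, there are thus arbitrarily large $\tau$ for which $\phi$ is a clamped eigenfunction, with $\omega_n=\tau^2$ for some $n$. We have $(a\phi'')(1)=-2\tau^2u(1)$ and
\[
\int_0^1\rho\phi^2dx\ge\int_{-1/16}^{1/16}y^2d\xi+o(1)=\frac1{16}+o(1).
\]
So $b_n^2=2u(1)^2/\int\rho\phi^2\le33e^{-2\Gamma}$ for large such $\tau$.

Since $\rho_0$ and $\Gamma$ are arbitrary, each set $\{\rho\in\mathcal X:\inf_n|b_n|<1/j\}$ is dense. It is also open: the clamped eigenvalues are simple, so each $|b_n|$ depends continuously on $\rho$. By Baire's theorem, some $\rho\in\mathcal X$ has $\inf_n|b_n|=0$.

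For $F_0\in D(A)$ and $F(t)=e^{At}F_0$, the energy identity gives $2k\int_0^t|\rr F|^2\le\|F_0\|^2$. With \eqref{coef}, this implies
\[
|\langle F(t),e_n\rangle|\ge|\langle F_0,e_n\rangle|-|b_n|\sqrt{t/(2k)}\,\|F_0\| .
\]
Letting $F_0\to e_n$, we obtain $\|e^{At}\|\ge1-|b_n|\sqrt{t/(2k)}$ for every $n$. This proves (iii).

\step5{A pair of close eigenvalues.}
We turn to case (ii). Let $I\subset(0,1/\beta)$ be a compact interval. We show that there are $m>0$ and a sequence $\tau\to\infty$ along which $A$ has two eigenvalues
\begin{equation}\label{pair}
\lambda_\pm=i\tau^2+\frac{-1\pm\sqrt{1-k^2\beta^2}}{km}+o(1),\qquad\text{uniformly for }k\in I .
\end{equation}

By \eqref{WKB} and the intermediate value theorem, $\dot y(\ell)=\tau y(\ell)$ along a sequence $\tau\to\infty$. Along it, $y(\ell)^2=e^\Gamma(1/2+o(1))$. Put $u_1=\rho_0^{-1/4}y/y(\ell)$ and $u_2(x)=u_1(1-x)$. Both functions solve $u''=-\tau^2\rho u$ and are uniformly bounded, and
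\[
u_1(1)=u_2(0)=1,\qquad u_1'(1)=\tau,\qquad u_2'(0)=-\tau .
\]
Also, $u_1\to0$ uniformly on $[0,1/2]$, and $u_2\to0$ uniformly on $[1/2,1]$. Since $\sigma$ is odd and $\vartheta(-\xi)=\pi/2-\vartheta(\xi)$, formula \eqref{WKB} gives for the Wronskian
\[
\mathcal W=u_1u_2'-u_1'u_2=\tau y(\ell)^{-2}(1+o(1))\to\beta .
\]
Let $\xi_*=\max\operatorname{supp}\chi$. The function $e^{2\sigma-\Gamma}$ is at most $1$, equals $1$ on $[\xi_*,\ell]$ and tends to zero elsewhere. Hence
\[
\int_0^{1/2}\rho u_2^2\,dx=\int_{1/2}^1\rho u_1^2\,dx=\int_0^\ell2e^{2\sigma-\Gamma}\cos^2\vartheta\,d\xi+o(1)\to m:=\ell-\xi_*>0 .
\]

Now let $\omega=\tau^2+\zeta$, with $\zeta$ in an arbitrary fixed disc of $\mathbb C$. Write a solution of $u''=-\omega\rho u$ as $u=c_1u_1+c_2u_2$, $u'=c_1u_1'+c_2u_2'$. Then
\[
c'=\frac{\zeta\rho}{\mathcal W}\begin{pmatrix}u_1u_2&u_2^2\\-u_1^2&-u_1u_2\end{pmatrix}c .
\]
On each half of $[0,1]$, all entries of this matrix except one off-diagonal entry tend to zero uniformly. Therefore
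\begin{equation}\label{transfer}
c_1(1)=c_1(0)+\frac{m\zeta}\beta c_2(0)+o(1),\qquad c_2(1)=c_2(0)-\frac{m\zeta}\beta c_1(1)+o(1).
\end{equation}
Here and below the errors are uniform in $\zeta$ and in $|c(0)|\le1$.

Let $v$ solve $v''=\omega\rho v$ with $v=-u$ at both ends. Since $\re\omega>0$, it exists, is unique and is holomorphic in $\zeta$. Take a smooth cutoff $\theta$ equal to $1$ on $[0,1/8]$ and to $0$ beyond $1/4$, and put
\[
\tilde v=v(0)\theta(x)e^{-\sqrt\omega x}+v(1)\theta(1-x)e^{-\sqrt\omega(1-x)}.
\]
As $\rho=1$ outside $[1/4,3/4]$, the residual $\tilde v''-\omega\rho\tilde v$ is exponentially small in $\tau$. By the energy estimate and the equation, so is $v-\tilde v$ in $H^2(0,1)$. Since $\sqrt\omega=\tau+O(1/\tau)$, we obtain $v'(0)=\tau u(0)+o(1)$ and $v'(1)=-\tau u(1)+o(1)$.

The boundary values of $u_1$ and $u_2$ give the exact identities
\[
u'(0)+\tau u(0)=-\mathcal Wc_1(0),\qquad u'(1)-\tau u(1)=\mathcal Wc_2(1).
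\]
Thus $\phi=u+v$ vanishes at both ends and, by \eqref{factor},
\[
\phi'(0)=-\beta c_1(0)+o(1),\qquad
\omega^{-1}(a\phi'')(1)+ik\phi'(1)=-2c_1(1)+ik\beta c_2(1)+o(1).
\]
The left sides are linear forms in $c(0)$. If both vanish for some $c(0)\ne0$, then $(\phi,i\omega\phi)$ is an eigenvector of $A$; it is nonzero because $2u=\phi-a\phi''/\omega$. The determinant of these two forms is holomorphic in $z=i\zeta$. By \eqref{transfer} it converges to
\[
-i\,(km^2z^2+2mz+k\beta^2),
\]
locally uniformly in $z$ and uniformly in $k\in I$. Rouch\'e's theorem gives \eqref{pair}.

\step6{Proof of {\rm(ii)}.}
Let $j\ge2$ be an integer, and let $I=[k_1,k_2]$ have rational endpoints with $0<k_1<k_2$ and $(k_1/k_2)^2>1-j^{-2}$. Let $\mathcal U_{j,I}$ be the set of $\rho\in\mathcal X$ such that, for every $k\in I$, the operator $A$ has eigenvalues $\lambda,\mu$ with
\begin{equation}\label{close}
0<\frac{|\lambda-\mu|}{|\lambda+\bar\mu|}<\frac1j .
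\end{equation}
The eigenvalues are the zeros of the characteristic determinant of the boundary value problem, which is entire in $\lambda$ and depends continuously on $(\rho,k)$. By Hurwitz's theorem and the compactness of $I$, the set $\mathcal U_{j,I}$ is open.

Choose $\beta$ with $1-j^{-2}<k^2\beta^2<1$ on $I$. For the pair \eqref{pair}, the quotient in \eqref{close} tends to $\sqrt{1-k^2\beta^2}$ uniformly on $I$. Since $\rho_0\in\mathcal S$ was arbitrary, $\mathcal U_{j,I}$ is dense. By Baire's theorem, some $\rho$ lies in all these countably many sets. For this $\rho$, \eqref{close} has a solution for every $k>0$ and every $j\ge2$.

Fix $k$, and let $F,G$ be unit eigenvectors for eigenvalues $\lambda\ne\mu$. By \eqref{Green},
\[
(\lambda+\bar\mu)\langle F,G\rangle=-2k\,\rr F\,\overline{\rr G},\qquad \re\lambda=-k|\rr F|^2,\qquad\re\mu=-k|\rr G|^2 .
\]
Hence $1-|\langle F,G\rangle|^2=|\lambda-\mu|^2/|\lambda+\bar\mu|^2$. The Riesz projection $P_\lambda$ maps $F-\langle F,G\rangle G$ to $F$, so \eqref{close} implies $\|P_\lambda\|>j$. If some sequence of generalized eigenvectors were a Riesz basis, every $P_\lambda$ would be a coordinate projection for it, and these norms would be bounded. This proves (ii). \hfill$\Box$

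\begin{remark}
The beam in (ii) satisfies \eqref{Zyg} with $\Lambda=2$ and a finite $\kappa$. So the smallness condition in Theorem \ref{T2} and the parentheses in Theorem \ref{T1} are both needed. With $\eta(h)=h\sqrt{\log(e/h)}$, the beam in (iii) has a Riesz basis of generalized eigenvectors by Theorem \ref{T2}, but is not exponentially stable. The two properties in the Problem therefore have different regularity thresholds.
\end{remark}

\end{document}
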